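# Prediction-Powered Estimation Without Curvature: An Exact Gaussian Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem behind PPI++ requires a positive definite Hessian and gives weak convergence. For convex losses, we remove the Hessian and obtain an approximation in total variation. After a random linear perturbation of size $(\log n)/n$, a convex prediction-powered estimator is, with probability tending to one, *exactly equal* to the minimizer of the population loss under a Gaussian linear tilt. The result allows convex constraints and penalties, and it assumes neither consistency, a unique minimizer, nor an entropy bound. It is false without the perturbation. As a consequence, we determine how many labels the predictions can replace.

## 1 Introduction

Machine-learned predictions are cheap and labels are expensive, so an analyst who holds both wants to know what the predictions are worth. Prediction-powered inference [1] uses a small labeled sample to correct the bias of many predictions. Angelopoulos, Duchi, and Zrnic [2] turned this idea into an M-estimator, PPI++, and measured its worth by its asymptotic covariance.

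Their main theorem concerns the minimizer $\theta^\star$ of $L(\theta)=\mathbb E[\ell_\theta(X,Y)]$. It assumes that the losses, with true and with predicted labels, are almost surely differentiable at $\theta^\star$ and locally Lipschitz with square-integrable constants. It also assumes that both population losses have Hessians, that $H=\nabla^2L(\theta^\star)\succ0$, and that the estimator is consistent. The conclusion is
$$
\sqrt n(\hat\theta^{\rm PP}-\theta^\star)\xrightarrow{d}\mathcal N(0,H^{-1}VH^{-1}),\tag{1}
$$
where $V$ is the asymptotic covariance of the corrected gradient. This leaves two gaps.

- **(L1)** The theorem needs curvature. It excludes, for example, quantile regression when the density at the quantile is zero, infinite, or undefined.
- **(L2)** Weak convergence does not determine discrete features of a constrained or penalized estimate, such as its zeros, its rank, or its active constraints.

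We close both gaps for convex losses. Given a convex constraint set $\Theta$ and a convex penalty $p_n$, define the *tilted population minimizer*
$$
T_n(z)=\operatorname*{argmin}_{\theta\in\Theta}\Big\{L(\theta)+p_n(\theta)-\frac{z^\top\theta}{\sqrt n}\Big\}.\tag{2}
$$
In the setting of (1), $T_n(z)\approx\theta^\star+H^{-1}z/\sqrt n$.

**No curvature.** For (L1), we show that a slightly perturbed convex prediction-powered estimator $\hat\theta$ satisfies
$$
\mathbb P\big(\hat\theta=T_n(Z_n)\big)\to1,\qquad Z_n\sim\mathcal N(0,V),
$$
under only the first-order conditions of [2]. The estimator may converge at different rates in different directions, and it need not have a limit law under any normalization.

**Total variation.** Because the representation is an equality, it gives the asymptotic probability of every event concerning $\hat\theta$, which settles (L2). It also gives effective sample size a literal meaning. We find the largest $b$ such that $n$ labels and the unlabeled data can reproduce the whole distribution of the perturbed classical estimator based on $bn$ labels.

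## 2 Preliminaries

We observe i.i.d. pairs $(X_i,Y_i)\sim P$, $i\le n$, and an independent i.i.d. sample $\tilde X_j\sim P_X$, $j\le N$, with $n/N\to r\in[0,\infty)$. A fixed model $f$ predicts $Y$ from $X$, and $\ell^f_\theta(x)=\ell_\theta(x,f(x))$. We write $L_n$ for the average loss on the labeled sample.

The following conventions hold throughout. The dimension $d$ is fixed, and losses are finite and convex in $\theta\in\mathbb R^d$. The set $\Theta$ is closed and convex, and $\Theta^\star=\operatorname{argmin}_\Theta L$ is nonempty and compact. The penalties $p_n:\mathbb R^d\to\mathbb R$ are deterministic and convex, and tend to zero pointwise at any rate.

The set $T_n(z)$ is a subdifferential of a convex conjugate, so it has at most one element for almost every $z$. The event $\hat\theta=T_n(z)$ means that both minimizers exist, are unique, and agree. In statements about distributions, a minimizer that is missing or not unique takes an isolated dummy value.

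### 2.1 The estimator: overview

Call $c_\theta(x)$ a *convex rectifier* if $c_\theta(X)$ and $\ell_\theta(X,Y)-c_\theta(X)$ are both almost surely convex in $\theta$. We study
$$
\hat\theta=\operatorname*{argmin}_{\theta\in\Theta}\Big\{L_n(\theta)+\frac1N\sum_{j=1}^Nc_\theta(\tilde X_j)-\frac1n\sum_{i=1}^nc_\theta(X_i)+p_n(\theta)-\frac{\xi^\top\theta}{\sqrt n}\Big\},\tag{P}
$$
where, independently of the data,
$$
\xi\sim\mathcal N(0,\Gamma_n+\tau_n^2I),\qquad \tau_n=\frac{\log n}{\sqrt n},\qquad\Gamma_n\succeq0.
$$
The default is $\Gamma_n=0$, which perturbs the gradient by $O_P(\log n/n)$. Other choices appear in Section 6.

The PPI++ objective corresponds to $c=\lambda\ell^f$, with no perturbation. This is a convex rectifier for generalized linear models when $\lambda\in[0,1]$. For an arbitrary convex loss, every linear $c_\theta(x)=\theta^\top g(x)$ is a convex rectifier.

### 2.2 The representation: overview

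For a smooth objective, the density of $\hat\theta$ is the expectation of a Gaussian factor times a Hessian determinant. By convexity, the determinant is a sum of nonnegative terms, each involving at most $d$ observations. We keep the terms whose observations are distinct and apply a local limit theorem to the remaining data. This bounds the density from below by a function whose integral is nearly one, which suffices for total variation. The argument treats one value of $\theta$ at a time, and its constants involve no second derivatives. It therefore extends to nonsmooth losses.

### 2.3 Related work

Much of the work after [2] improves the covariance in (1), through matrix weights [7] or learned and efficient corrections [12, 14, 19]. Zou, Witten, and Williamson [20] extend the method to regular asymptotically linear estimators. These results concern regular root-$n$ problems. The linear rectifier, and its use to restore convexity, come from Ji, Lei, and Zrnic [12].

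Haberman [8] and Hjort and Pollard [10] prove asymptotic normality of convex M-estimators from a population Hessian, and Brunel [5] treats constraints. Knight [13] finds nonnormal weak limits for median regression without the usual density condition. Huber [11] derives a linear expansion of $\nabla L(\hat\theta)$ from conditions on the growth and local oscillation of the score. Closest to (L2), Hejný, Wallin, and Bogdan [9] prove convergence of patterns for penalties of order $n^{-1/2}$ that are polyhedral up to a smooth term. They require a positive definite Hessian and a stochastic Lipschitz condition.

Closest to our method is the work of Areces, Duchi, and Sommers. They exhibit nonstationary empirical minimizers [3], and they show that regularization with a random tilt gives a population stationarity residual of order $\sqrt{d/n}$ [4]. Their bound does not need differentiability at the optimum. With that condition, and in fixed dimension, we identify the law of the residual in total variation, using a tilt that is negligible relative to the sampling noise.

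Jacobian formulas for the density of a minimizer are known from Skovgaard [16] and from objective perturbation in differential privacy [6]. Our counterexample builds on the failure of uniform laws for subgradients found by Tian and Royset [17].

## 3 Exact representation for generalized linear models

Consider an exponential-family loss $\ell_\theta(x,y)=-t(x,y)^\top\theta+\psi(\theta,x)$, with $\psi$ convex and differentiable in $\theta$. Then $\ell-\lambda\ell^f$ is a linear function plus $(1-\lambda)\psi$, so our theory applies to the PPI++ objective itself.

Fix $\theta^\star\in\Theta^\star$. Here and below, write $s=\nabla\ell_{\theta^\star}(X,Y)$ and $s^f=\nabla\ell^f_{\theta^\star}(X)$, and set
$$
V(g)=\operatorname{Cov}(s-g(X))+r\operatorname{Cov}(g(X)).
$$
The next result is a special case of Theorem 1 below.

**Corollary 1.** *Suppose that $\psi(\theta^\star,X)$ is integrable, and that $t(X,Y)$, $t(X,f(X))$, and $\sup_{\theta\in U}\|\nabla\psi(\theta,X)\|$ are square integrable for a neighborhood $U$ of $\Theta^\star$. Let $\hat\lambda\in[0,1]$ be computed from an independent pilot sample, with $\hat\lambda\xrightarrow{p}\lambda$ and $V(\lambda s^f)\succ0$. Take $c=\hat\lambda\ell^f$ and $\Gamma_n=0$. Then, for $Z\sim\mathcal N(0,V(\lambda s^f))$,*
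$$
\sup_{A\ \mathrm{Borel}}\big|\mathbb P(\hat\theta\in A)-\mathbb P(T_n(Z)\in A)\big|\to0.
$$

The pilot can be a vanishing fraction of the labels, so it has no asymptotic cost.

**Example 1 (Sparse logistic regression).** Let $p_n(\theta)=\nu_n\|\theta\|_1$ with $\nu_n\to0$ at any rate. The selected variables, their signs, and their fitted values have the same joint law as those of $T_n(Z)$, up to $o(1)$ in total variation.

**Example 2 (Low-rank multiclass regression).** Let $\theta$ be the coefficient matrix relative to a reference class, and let $p_n$ be a vanishing multiple of the nuclear norm. The corollary gives the law of the selected rank, although this penalty is not polyhedral.

## 4 Exact representation for general M-estimators

We keep the two first-order conditions of [2].

**Definition 1.** A convex loss is *first-order regular* if

1. with probability one, it is differentiable at every point of $\Theta^\star$;
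2. on a neighborhood of $\Theta^\star$, it is integrable and $M(X,Y)$-Lipschitz, with $\mathbb EM^2<\infty$.

The rectifier may depend on $n$. Since $c$ and $\ell-c$ are convex and their sum is differentiable at $\theta^\star$, so is $c$. Put $g_n(x)=\nabla c_{\theta^\star}(x)$ and define the centered score
$$
S_n=\sqrt n\Big(\nabla L_n(\theta^\star)-\mathbb Es+\frac1N\sum_{j=1}^Ng_n(\tilde X_j)-\frac1n\sum_{i=1}^ng_n(X_i)\Big).
$$

**Theorem 1.** *Let $\ell$ be first-order regular and $c$ a convex rectifier. Suppose that $g_n\to g$ in $L^2(P_X)$, that $\Gamma_n\to\Gamma$, and that $V=V(g)+\Gamma\succ0$. Then, on an extension of the probability space, there are $Z_n\sim\mathcal N(0,V)$ such that*
$$
\mathbb P\big(\hat\theta=T_n(Z_n)\big)\to1\qquad\text{and}\qquad Z_n=\xi-S_n+o_P(1).
$$
*In particular, the laws of $\hat\theta$ and $T_n(Z_n)$ are at total variation distance $o(1)$. Moreover, $\operatorname{dist}(\hat\theta,\Theta^\star)\xrightarrow{p}0$. The same holds if $c$ and $\Gamma_n$ are computed from an independent pilot sample and the two assumed convergences hold in probability.*

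The theorem places no condition on the growth of $L$ or on the boundary of $\Theta$. If $V(g)$ is singular, it applies with any $\Gamma\succ0$.

**Corollary 2.** *In Theorem 1, let $\Theta=\mathbb R^d$, $p_n=0$, and $\Gamma=0$. If $L$ is differentiable near $\Theta^\star$, then*
$$
\sqrt n\,\nabla L(\hat\theta)=-S_n+o_P(1),
$$
*and the left side converges to $\mathcal N(0,V)$ in total variation. If $L$ is twice continuously differentiable near $\theta^\star$ with $H\succ0$, then $\sqrt n(\hat\theta-\theta^\star)\to\mathcal N(0,H^{-1}VH^{-1})$ in total variation.*

**Example 3 (Median regression without a density).** Let $Y=X^\top\theta^\star+\varepsilon$, with $X$ bounded and $\mathbb E XX^\top\succ0$, and use the loss $(|y-x^\top\theta|-|y|)/2$. Suppose that $\mathbb P(\varepsilon\le t\mid X)=\frac12+u(t,X)$, where $u$ is continuous in $t$ and vanishes exactly at $t=0$. Then $\nabla L(\theta^\star+h)=\mathbb E[Xu(X^\top h,X)]$, and Corollary 2 applies. The errors may have a singular law. We may also have $u(t,X)=\operatorname{sign}(t)|t|^{\alpha(X)}$ near zero, with an exponent that varies with the covariates.

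The proof of Theorem 1 is a finite-sample inequality (Proposition 2 in Appendix A.1), so it also yields rates.

**Corollary 3.** *In Theorem 1, let $p_n=0$, and let $c$ and $\Gamma_n$ be deterministic. Suppose that $M$ and $g_n$ are uniformly bounded, and that $\nabla\ell_\theta$ is Lipschitz near $\Theta^\star$ with a deterministic constant. Suppose also that $L(\theta)-L(\theta^\star)\ge a\operatorname{dist}(\theta,\Theta^\star)^\gamma$ for $\theta\in\Theta$ near $\Theta^\star$, where $a>0$ and $\gamma\ge2$. Then, for $Z\sim\mathcal N(0,\operatorname{Cov}(\xi-S_n))$,*
$$
d_{\rm TV}\big(\hat\theta,T_n(Z)\big)=O\big(n^{-1/(2\gamma-2)}\log^{d+3}n\big).
$$

Total variation requires some perturbation, as the mean of Bernoulli variables shows. But the perturbation does more than smooth a lattice. Without it, the representation can fail for every tight sequence $Z_n$.

**Proposition 1.** *There is a first-order regular loss on $\Theta=\mathbb R^2$, with bounded $M$, a unique population minimizer, and $\operatorname{Cov}(s)\succ0$, that has the following property. Along a subsequence of sample sizes, with probability tending to one, $L_n$ has a unique minimizer $\bar\theta$, the function $L$ is differentiable at $\bar\theta$, and*
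$$
\|\nabla L(\bar\theta)\|\ge\frac1{2\log^2n}.
$$

For this loss, a perturbation of size $(\log n)/n$ reduces the stationarity residual from at least order $\log^{-2}n$ to order $n^{-1/2}$.

## 5 Equivalence to the original estimator

Let $\hat\theta^{\rm PP}$ solve (P) with $c=\hat\lambda\ell^f$ and $\xi=0$. This objective may be nonconvex, and $\hat\lambda$ may depend on all the data. By Proposition 1, we cannot expect an exact representation of $\hat\theta^{\rm PP}$. It does, however, agree with $\hat\theta$ at the scale of the estimation error.

**Theorem 2.** *Let $\Theta^\star=\{\theta^\star\}$, and let $\ell$ and $\ell^f$ be first-order regular. Suppose that $\hat\lambda\xrightarrow{p}\lambda\in\mathbb R$ and $\hat\theta^{\rm PP}\xrightarrow{p}\theta^\star$. Let $\hat\theta$ satisfy the hypotheses of Theorem 1 with $g=\lambda s^f$ and $\Gamma=0$. Let $a_n>0$ be any sequence such that, for every $R$,*
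$$
a_n\sup\{\|\theta-\theta^\star\|:\theta\in T_n(z),\ \|z\|\le R\}=O(1).
$$
*Then $a_n(\hat\theta^{\rm PP}-\hat\theta)\xrightarrow{p}0$, and hence $a_n(\hat\theta^{\rm PP}-T_n(Z_n))\xrightarrow{p}0$.*

Such a $\hat\theta$ exists whenever $V(\lambda s^f)\succ0$: take $c_\theta=\lambda\theta^\top s^f$. Suppose now that $\Theta=\mathbb R^d$, $p_n=0$, and $L$ has a quadratic expansion with $H\succ0$. Then $\sqrt n(T_n(z)-\theta^\star)\to H^{-1}z$ locally uniformly, by convexity. The choice $a_n=\sqrt n$ thus recovers (1) for convex losses and nonsingular $V$, with no Hessian for the predicted loss.

These theorems describe the law of the point estimate through the unknown map $T_n$. We do not propose new confidence sets here, and the score inversion of [1] is already valid without curvature.

## 6 Power tuning

The tuning rule of [2] minimizes $\operatorname{Tr}(H^{-1}VH^{-1})$, which is undefined without a Hessian. Theorem 1 shows that the rectifier affects the asymptotic law of $\hat\theta$ only through $V(g)$, so we tune that matrix directly.

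### 6.1 The number of labels that predictions replace

Assume $V_0=\operatorname{Cov}(s)\succ0$. Put $\mu(X)=\mathbb E[s\mid X]$ and $g^\star=\mu/(1+r)$. Completing the square gives the familiar identity [12, 19]
$$
V(g)=V(g^\star)+(1+r)\operatorname{Cov}(g-g^\star),\qquad V(g^\star)=V_0-\frac{\operatorname{Cov}(\mu)}{1+r}.
$$
When $T_n$ is nonlinear, a smaller covariance does not improve every measure of performance.

**Example 4 (Exact recovery).** Estimate the mean of $Y=(X+\varepsilon_1,X+\varepsilon_2)$ over $\Theta=[0,\infty)^2$, where $X,\varepsilon_1,\varepsilon_2$ are independent standard normals and $r=0$. Then $\mathbb P(\hat\theta=\theta^\star)\to\mathbb P(Z_1\le0,Z_2\le0)$ for $Z\sim\mathcal N(0,V)$. This is $1/3$ without predictions and $1/4$ with $g^\star$.

We therefore ask for a comparison that covers all events at once. Let $\hat\theta^{\rm cl}_m$ be the estimator (P) computed from $m$ labels, with zero rectifier, the default perturbation, and the same $\Theta$ and $p_n$. Define
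$$
\kappa(g)=\lambda_{\max}\big(V_0^{-1}V(g)\big).
$$
A *local alternative* is a sequence $dP_n=(1+h/\sqrt n)\,dP$, with $h$ bounded and of mean zero.

**Theorem 3.** *Let $\ell$ be first-order regular, $V_0\succ0$, and $m/n\to b\in(0,\infty)$.*

*(a) If $b\kappa(g)\le1$, then the estimator of Theorem 1 with $\Gamma=V_0/b-V(g)$ satisfies $d_{\rm TV}(\hat\theta,\hat\theta^{\rm cl}_m)\to0$, under $P$ and under every local alternative.*

*(b) Let $\Theta=\mathbb R^d$ and $p_n=0$, and let $L$ be differentiable near $\Theta^\star$. If $b\kappa(g^\star)>1$, there is a local alternative such that no randomized estimator based on the $n$ labeled and $N$ unlabeled points has this property under both $P$ and $P_n$.*

In the setting of (b), the exact multiplier is therefore $1/\kappa(g^\star)$, whatever the curvature of $L$. It is attained whenever the pilot supplies an $L^2$-consistent estimate of $\mu$.

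### 6.2 A plug-in procedure

The following procedure uses the matrix weight of [7] and needs only subgradients.

**Algorithm 1.**

1. Set aside $k$ labeled points, where $k\to\infty$ and $k/n\to0$. Let $\tilde\theta$ minimize their average loss over $\Theta$.
2. Let $\tilde s$ and $\tilde s^f$ be subgradients of $\ell$ and $\ell^f$ at $\tilde\theta$. On the pilot, compute $\hat\Lambda=(1+n/N)^{-1}\widehat{\operatorname{Cov}}(\tilde s,\tilde s^f)\widehat{\operatorname{Cov}}(\tilde s^f)^{-1}$.
3. Set $\Gamma_n=0$. To imitate $bn$ labels instead, use the positive part of the pilot estimate of $V_0/b-V(\hat\Lambda\tilde s^f)$.
4. Solve (P) on the remaining data with $c_\theta(x)=\theta^\top\hat\Lambda\tilde s^f(x)$.

Suppose that $\theta^\star$ is unique, that $\ell$ and $\ell^f$ are first-order regular, and that $\operatorname{Cov}(s^f)\succ0$. Convexity and the law of large numbers give $\tilde\theta\xrightarrow{p}\theta^\star$. The oscillation of the subgradients over a ball around $\theta^\star$ tends to zero in $L^2$ with the radius, by dominated convergence. So all the plug-in quantities converge as Theorem 1 requires. The resulting value of $\kappa$ is $1-\varrho^2/(1+r)\le1$, where $\varrho$ is the smallest canonical correlation between $s$ and $s^f$.

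## Appendix A: Proofs

### A.1 Proof of Theorem 1

We first prove a finite-sample coupling for sums of random convex functions.

Fix $\epsilon\in(0,1/3)$. Take finitely many functions $\phi_i(\theta)=s_i^\top\theta+e_i(\theta)$, $i\ge1$, where $e_i$ is convex, integrable, and $\omega_i$-Lipschitz on $\mathbb R^d$. Assume that the triples $(s_i,e_i,\omega_i)$ are independent. Assume also that they fall into groups, each consisting of at least $1/\epsilon$ identically distributed triples.

Let $\rho$ be a deterministic closed proper convex function with bounded domain. Let $\xi\sim\mathcal N(0,\Gamma')$ be independent of the triples, with $\Gamma'\succeq\tau^2I\succ0$. Put
$$
F=\rho+\sum_i\phi_i,\qquad \bar F=\rho+\sum_i\mathbb E\phi_i,\qquad S=\sum_i(s_i-\mathbb Es_i),
$$
$$
M_i=\|s_i\|+\omega_i,\qquad \Psi(t)=\sum_i\mathbb E\big[M_i^2\mathbf 1\{M_i>t\}\big].
$$
The conjugate $F^*$ is finite, hence differentiable almost everywhere. So $\hat\theta=\operatorname{argmin}\{F(\theta)-\xi^\top\theta\}$ exists and is almost surely unique.

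**Proposition 2.** *Suppose that $K\ge1$, $\eta>0$, and a symmetric matrix $V$ satisfy*

- *(a) $V\succeq I/K$, $\ \|\Gamma'\|+\Psi(0)\le K$, and $\|V-\Gamma'-\operatorname{Cov}(S)\|\le\epsilon$;*
- *(b) $\Psi(\epsilon)\le\epsilon^2$ and $\sum_i\mathbb E\omega_i^2\le\epsilon^2$;*
- *(c) $\Psi(\eta)\le1/(40K)$ and $\tau^{-d}e^{-\tau^2/(16\eta^2)}\le\epsilon$.*

*Then, on an extension of the probability space, there is $Z\sim\mathcal N(0,V)$ with*
$$
\mathbb P\big(Z\notin\partial\bar F(\hat\theta)\big)+\mathbb E\min\{1,\|Z-\xi+S\|\}\le C\epsilon\log^{d+2}(1/\epsilon),
$$
*where $C$ depends only on $d$ and $K$.*

In the proof, all constants depend only on $d$ and $K$, and we may assume that $\epsilon$ is smaller than any such constant. Put $R=C_0\sqrt{\log(1/\epsilon)}$, with $C_0$ large enough that the Gaussian tail integrals beyond radius $R$ used below are $O(\epsilon)$. Write $\varphi_A$ for the $\mathcal N(0,A)$ density. Condition (b) gives $\mathbb EM_i^2\le2\epsilon^2$ for each $i$.

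**Lemma 1.** *Let $U_i$ be a function of the $i$th triple with $\|U_i-s_i\|\le\omega_i$, and put $\bar U_i=U_i-\mathbb EU_i$. Let*
$$
q_J(z)=\mathbb E\,\varphi_{\Gamma'}\Big(z+\sum_{i\in J}\bar U_i\Big)
$$
*be the density of $\xi-\sum_{i\in J}\bar U_i$. If $J$ contains at least a quarter of each group, then $\|q_J\|_\infty\le C$. If $J$ omits at most $d$ indices, then $\|q_J-\varphi_V\|_\infty\le C\epsilon R^{d+4}$.*

*Proof.* Let $V_J$ and $\chi$ be the covariance and the characteristic function of $q_J$. By Cauchy–Schwarz, $\sum_i\|\operatorname{Cov}U_i-\operatorname{Cov}s_i\|\le C\epsilon$. In the first case, therefore, $V_J\succeq V/4-C\epsilon I\succeq I/(5K)$. The second case is contained in the first, and there $\|V_J-V\|\le C\epsilon$.

Let $D_i$ be the difference of two independent copies of $U_i$. Then
$$
\sum_i\mathbb E\big[\|D_i\|^2\mathbf 1\{\|D_i\|>2\eta\}\big]\le8\Psi(\eta).
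$$
Since $1-\cos x\ge x^2/3$ for $|x|\le1$, we have for $\|t\|\le1/(2\eta)$ that
$$
|\chi(t)|^2=e^{-t^\top\Gamma't}\prod_{i\in J}\mathbb E\cos(t^\top D_i)\le\exp\Big(-\tfrac23t^\top V_Jt+\tfrac83\Psi(\eta)\|t\|^2\Big)\le e^{-\|t\|^2/(15K)}.
$$
For $\|t\|>1/(2\eta)$, we have $|\chi(t)|\le e^{-\tau^2/(16\eta^2)}e^{-\tau^2\|t\|^2/4}$, which has integral at most $C\epsilon$ by (c). Fourier inversion proves the first claim. These bounds also show that $\int_{\|t\|>R}|\chi|\le C\epsilon$.

For the second claim, put $\sigma_i^2=\mathbb E(t^\top\bar U_i)^2\le2\epsilon^2\|t\|^2$. Comparing the characteristic functions factor by factor with Taylor's theorem gives
$$
\big|\chi(t)-e^{-t^\top V_Jt/2}\big|\le\sum_i\Big(\mathbb E\min\{|t^\top\bar U_i|^2,|t^\top\bar U_i|^3\}+\sigma_i^4\Big).
$$
We have $\|\bar U_i\|\le3\max(M_i,\epsilon)$. Use the cube on $\{M_i\le\epsilon\}$ and the square elsewhere. The right side is then at most $C\epsilon(1+\|t\|^4)$, and the same bound holds with $V$ in place of $V_J$. Integrate over $\|t\|\le R$ and apply Fourier inversion. ∎

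*Proof of Proposition 2.* In Steps 1 and 2 we treat a smooth problem. There $\rho$ is finite, $C^2$, and strongly convex, and each $e_i$ is $C^2$ with Hessian bounded by a deterministic multiple of $\omega_i$. Neither this multiple nor the modulus of strong convexity enters the bounds.

**Step 1: a lower bound on the density.** The map $\nabla F$ is a diffeomorphism of $\mathbb R^d$. Given the triples, $\hat\theta=(\nabla F)^{-1}(\xi)$ therefore has density
$$
\varphi_{\Gamma'}(\nabla F(\theta))\det\nabla^2F(\theta).\tag{3}
$$
Define the truncated mean
$$
G=\rho+\sum_i\mathbb E\big[\phi_i\mathbf 1\{M_i\le\epsilon\}\big].
$$
The function $\bar F-G$ is convex, and its Lipschitz constant is at most $\Psi(\epsilon)/\epsilon$. Thus
$$
\nabla^2\bar F\succeq\nabla^2G,\qquad\|\nabla\bar F-\nabla G\|\le\epsilon.\tag{4}
$$

Let $\mathsf D$ be the mixed discriminant, the symmetric multilinear form with $\mathsf D(A,\dots,A)=\det A$. It is nonnegative on positive semidefinite matrices, because $\mathsf D(v_1v_1^\top,\dots,v_dv_d^\top)=\det(v_1,\dots,v_d)^2/d!$.

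Fix $\theta$. Put $H_0=\nabla^2\rho(\theta)$ and $H_i=\nabla^2\phi_i(\theta)\mathbf 1\{M_i\le\epsilon\}$. For a tuple $\mathbf i=(i_1,\dots,i_d)$ of indices, with $0$ allowed, write $\mathsf D_{\mathbf i}=\mathsf D(H_{i_1},\dots,H_{i_d})$. Let $\mathcal T$ be the set of tuples in which no nonzero index repeats. Then
$$
\det\nabla^2F(\theta)\ge\det\Big(\sum_{i\ge0}H_i\Big)\ge\sum_{\mathbf i\in\mathcal T}\mathsf D_{\mathbf i}.\tag{5}
$$

For $\mathbf i\in\mathcal T$, independence gives $\mathbb E\mathsf D_{\mathbf i}=\mathsf D(\mathbb EH_{i_1},\dots,\mathbb EH_{i_d})$. The right side depends only on the groups of the indices, counting $0$ as its own group, and its sum over all tuples is $\det\nabla^2G(\theta)$. Among tuples with prescribed groups, the proportion outside $\mathcal T$ is at most $d^2\epsilon$. Hence
$$
(1-d^2\epsilon)\det\nabla^2G(\theta)\le\sum_{\mathbf i\in\mathcal T}\mathbb E\mathsf D_{\mathbf i}\le\det\nabla^2G(\theta).\tag{6}
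$$

By (3) and (5), the joint law of the triples and $\hat\theta$ dominates the measure
$$
d\mathsf Q=\mathbf 1\{\|\nabla G(\theta)\|\le R\}\,\varphi_{\Gamma'}(\nabla F(\theta))\sum_{\mathbf i\in\mathcal T}\mathsf D_{\mathbf i}\;d\mathbb P\,d\theta.
$$
Apply Lemma 1 with $U_i=\nabla\phi_i(\theta)$, and let $J$ be the set of nonzero indices outside $\mathbf i$. Given the triples in $\mathbf i$, the conditional mean of $\varphi_{\Gamma'}(\nabla F(\theta))$ is
$$
q_J\Big(\nabla\bar F(\theta)+\sum_{i\in\mathbf i,\ i\ne0}\bar U_i\Big).
$$
If $\mathsf D_{\mathbf i}\ne0$, every index in this sum has $M_i\le\epsilon$. The argument of $q_J$ is then within $(3d+1)\epsilon$ of $\nabla G(\theta)$. Since $\varphi_V$ is Lipschitz, Lemma 1 and (6) show that the $\theta$-marginal of $\mathsf Q$ has density at least
$$
\pi(\theta)=(1-d^2\epsilon)\,\mathbf 1\{\|\nabla G(\theta)\|\le R\}\big(\varphi_V(\nabla G(\theta))-C\epsilon R^{d+4}\big)_+\det\nabla^2G(\theta).
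$$
The substitution $z=\nabla G(\theta)$ gives $\int\pi\ge1-\beta$, where $\beta=C\epsilon R^{2d+4}$.

For $Z\sim\mathcal N(0,V)$, the vector $(\nabla\bar F)^{-1}(Z)$ has density $\varphi_V(\nabla\bar F)\det\nabla^2\bar F$. By (4), this is also at least $\pi$. So its law is within $\beta$ of the law of $\hat\theta$ in total variation. A maximal coupling provides $Z$ with $\mathbb P(Z\ne\nabla\bar F(\hat\theta))\le\beta$.

**Step 2: the linear expansion.** For a set $J$ of nonzero indices, put $\Delta_J=\sum_{i\in J}(\nabla e_i-\mathbb E\nabla e_i)$, and let $\Delta$ be the sum over all of them. Since $\nabla F(\hat\theta)=\xi$,
$$
\nabla\bar F(\hat\theta)-\xi+S=-\Delta(\hat\theta).
$$
Fix $\theta$ and $\mathbf i\in\mathcal T$. Split the nonzero indices outside $\mathbf i$ into sets $J_1$ and $J_2$, each containing at least a quarter of every group. Condition on the triples in $\mathbf i$, and suppose that $\mathsf D_{\mathbf i}\ne0$.

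Integrating first over the triples in $J_2$ and using $q_{J_2}\le C$, we get
$$
\mathbb E\big[\varphi_{\Gamma'}(\nabla F(\theta))\|\Delta_{J_1}(\theta)\|\ \big|\ \text{triples in }\mathbf i\big]\le C\,\mathbb E\|\Delta_{J_1}(\theta)\|\le C\Big(\sum_i\mathbb E\omega_i^2\Big)^{1/2}\le C\epsilon.
$$
The same holds with $J_1$ and $J_2$ exchanged. The indices in $\mathbf i$ contribute at most $3d\epsilon$ to $\|\Delta(\theta)\|$, and hence at most $C\epsilon$ to the corresponding expectation. By (6),
$$
\int\|\Delta\|\,d\mathsf Q\le C\epsilon\int_{\|\nabla G\|\le R}\det\nabla^2G\,d\theta\le C\epsilon R^d.
$$
The joint law exceeds $\mathsf Q$ by a measure of mass at most $\beta$. Therefore $\mathbb E\min\{1,\|\Delta(\hat\theta)\|\}\le C\beta$, which completes the smooth case.

**Step 3: removing smoothness.** Let $k_a$ be a smooth probability density supported in the ball of radius $a$. Replace $e_i$ by $e_i*k_a$, and replace $\rho$ by $\rho_a*k_a+a\|\cdot\|^2$, where
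$$
\rho_a(\theta)=\inf_\vartheta\{\rho(\vartheta)+a^{-1/2}\|\theta-\vartheta\|\}.
$$
Conditions (a)–(c) are unchanged. Denote the resulting objects by $F^a$, $\bar F^a$, and $\hat\theta^a$.

As $a\downarrow0$, we have $\rho_a\uparrow\rho$, $|\rho_a*k_a-\rho_a|\le\sqrt a$, and $|e_i*k_a-e_i|\le a\omega_i$. So $F^a\to F$ and $\bar F^a\to\bar F$, both pointwise and in the sense of epi-convergence. Minimizers of epi-convergent convex functions converge when the limit is level-bounded with a unique minimizer [15, 7.32 and 7.33]. Thus $\hat\theta^a\to\hat\theta$ almost surely.

Let $Z^a$ be the Gaussian vector from the smooth case, and let $E^a$ indicate the event $Z^a=\nabla\bar F^a(\hat\theta^a)$. The vectors $(\hat\theta^a,\xi-S,Z^a,E^a)$ are tight. By Skorokhod's representation, a subsequence has versions converging almost surely to some $(\hat\theta,\xi-S,Z,E)$, whose first two entries have the original joint law.

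On $\{E=1\}$, we pass to the limit in
$$
\bar F^a(\vartheta)\ge\bar F^a(\hat\theta^a)+(Z^a)^\top(\vartheta-\hat\theta^a)
$$
and obtain $Z\in\partial\bar F(\hat\theta)$. Both error bounds pass to the limit by bounded convergence. Finally, on the original space, draw $Z$ from its conditional law given $(\hat\theta,\xi-S)$. ∎

*Proof of Theorem 1.* First let $c$ and $\Gamma_n$ be deterministic.

**Small remainders.** Let $B_\delta=\{\theta:\operatorname{dist}(\theta,\Theta^\star)\le\delta\}$, and put
$$
e(\theta)=\ell_\theta-\ell_{\theta^\star}-s^\top(\theta-\theta^\star)\ge0,\qquad w_\delta=\delta^{-1}\sup_{B_{2\delta}}e.
$$
The function $L$ has gradient $\mathbb Es$ at $\theta^\star$ and is constant on the convex set $\Theta^\star$. So $\mathbb Ee=0$ on $\Theta^\star$. By continuity, $e$ almost surely vanishes on all of $\Theta^\star$, and then so does its gradient. Outer semicontinuity of subdifferentials and compactness of $\Theta^\star$ give $w_\delta\to0$ almost surely. Since $w_\delta\le4M$ for small $\delta$,
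$$
\mathbb Ew_\delta^2\to0\quad\text{as }\delta\to0.\tag{7}
$$

Define the remainders $e^c$ and $e^{\ell-c}$ of $c$ and $\ell-c$ in the same way. They are nonnegative and convex, and they sum to $e$. Each therefore lies between $0$ and $\delta w_\delta$ on $B_{2\delta}$, and so is $w_\delta$-Lipschitz on $B_\delta$. Extend each from $B_\delta$ to a convex $w_\delta$-Lipschitz function on $\mathbb R^d$, by infimal convolution with $w_\delta\|\cdot\|$. To define $w_\delta$ at the unlabeled points, attach unobserved labels to them.

**Applying Proposition 2.** Use one group for each sample, with triples
$$
n^{-1/2}\,(s-g_n,\ e^{\ell-c},\ w_\delta)\quad\text{(labeled)},\qquad \frac{\sqrt n}{N}\,(g_n,\ e^c,\ w_\delta)\quad\text{(unlabeled)}.
$$
Let $\rho=\sqrt n\,p_n$ on $\Theta\cap B_\delta$ and $\rho=+\infty$ elsewhere. Take $\Gamma'=\Gamma_n+\tau_n^2I$ and $\tau=\tau_n$. Then $S=S_n$. On $\Theta\cap B_\delta$, up to additive constants, $F(\theta)-\xi^\top\theta$ is $\sqrt n$ times the objective in (P), and $\bar F=\sqrt n(L+p_n)$.

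Fix $\epsilon$. For large $n$, the groups are large enough, and (a) holds with a $K$ independent of $\epsilon$ and of small $\delta$. By (7), we can choose $\delta$ so that $\sum_i\mathbb E\omega_i^2=(1+n/N)\mathbb Ew_\delta^2\le\epsilon^2$.

The variables $(M+\|g_n\|)^2$ are uniformly integrable. Hence $\Psi(t)\le\Psi_0(t\sqrt n)$ for a fixed function $\Psi_0$ that vanishes at infinity. This gives (b) for large $n$. It also gives the first part of (c) with $\eta=A/\sqrt n$, for a large constant $A$. The second part holds because
$$
\tau_n^{-d}\exp\big(-\log^2n/(16A^2)\big)
$$
decays faster than every power of $n$.

We obtain $Z\sim\mathcal N(0,V)$ satisfying the bound of Proposition 2. On the event $Z\in\partial\bar F(\hat\theta)$, problem (P) and problem (2) with $z=Z$, both restricted to $B_\delta$, almost surely have the same unique minimizer.

**Removing the restriction.** On the compact set $\Theta\cap\partial B_\delta$, if it is nonempty, $L-L(\theta^\star)$ has a positive minimum. Pointwise convergence of convex functions is locally uniform, so $p_n(\theta)-Z^\top\theta/\sqrt n\to0$ uniformly on $B_\delta$, in probability. With probability tending to one, the restricted minimizer of (2) thus lies in the interior of $B_\delta$. By convexity, the common restricted minimizer is then the unique minimizer of both unrestricted problems. Letting $\epsilon$ and $\delta$ tend to zero sufficiently slowly with $n$ proves the theorem in the deterministic case.

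**The pilot.** Along any subsequence on which $g_n$ and $\Gamma_n$ converge almost surely, the deterministic case applies conditionally on the pilot. Consider the least value, over couplings with $Z\sim\mathcal N(0,V)$, of
$$
\mathbb P(\hat\theta\notin T_n(Z))+\mathbb E\min\{1,\|Z-\xi+S_n\|\}.
$$
This is an optimal transport cost with a bounded lower semicontinuous cost function, since $T_n$ has a closed graph. By Kantorovich duality, it is a supremum of weakly continuous affine functions of the law of $(\hat\theta,\xi-S_n)$. Jensen's inequality and bounded convergence therefore remove the conditioning. Every subsequence contains a subsequence of the required kind, so the result follows. ∎

### A.2 Proofs of Corollaries 2 and 3

For Corollary 2, the equality $\hat\theta=T_n(Z_n)$ near $\Theta^\star$ means that $\sqrt n\nabla L(\hat\theta)=Z_n$, and $\xi=o_P(1)$. This proves the first part. Under the further assumption, on each bounded set and for large $n$, the vector $\sqrt n(T_n(Z_n)-\theta^\star)$ has density
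$$
u\mapsto\varphi_V\big(\sqrt n\nabla L(\theta^\star+u/\sqrt n)\big)\det\nabla^2L(\theta^\star+u/\sqrt n).
$$
This converges to $\varphi_V(Hu)\det H$, and Scheffé's lemma applies.

For Corollary 3, repeat the proof of Theorem 1 with $V=\operatorname{Cov}(\xi-S_n)$ and
$$
\delta=\big(A'\sqrt{\log n/n}\big)^{1/(\gamma-1)}.
$$
Here $w_\delta=O(\delta)$ and $M_i=O(n^{-1/2})$, so Proposition 2 applies with $\epsilon$ a constant multiple of $\delta$. Compare the restricted minimizer $\theta$ of (2) with its projection onto $\Theta^\star$. This gives $a\operatorname{dist}(\theta,\Theta^\star)^{\gamma-1}\le\|Z\|/\sqrt n$. For a large constant $A'$, the restriction is therefore inactive with probability $1-O(1/n)$. ∎

### A.3 Proof of Proposition 1

We construct a loss whose empirical minimizer encodes the sample, and whose gradient there is different for every unobserved label.

Let $\mathbb P(Y\ge y)=1/\log_2(y+1)$ for $y=1,2,\dots$. The point masses decrease, so any $n$ values miss probability at least $1/\log_2(n+2)$. Choose $b_y\in(0,1)$ linearly independent over $\mathbb Q$. Let $s(y)$ be the vector $(b_y,\mathbf 1\{y=1\})$ minus its mean, so that $\operatorname{Cov}(s)\succ0$.

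For a multiset $D$ of $n$ values, let $\bar s(D)$ be its average score and put $t_D=-\bar s_1(D)$. Among multisets of size $n$, the number $t_D$ determines $D$. By the central limit theorem, there are finite families $\mathcal D_n$ of such multisets, with probability tending to one, on which
$$
|t_D|\ge n^{-1},\qquad\|\bar s(D)\|\le n^{-1/3}.
$$
Take $n_1\ge3$ and $n_{k+1}\ge8n_k^3$, and say that the members of $\mathcal D_{n_k}$ have level $k$. Over all levels, the numbers $t_D$ are distinct and nonzero, and they accumulate only at zero. So there is a decreasing sequence $\delta_k>0$ such that, for $D$ of level $k$, the number $t_D$ is at distance at least $\delta_k$ from zero and from every other $t_{D'}$.

Choose an odd increasing homeomorphism $\zeta$ of $\mathbb R$ with $\zeta(n_k^{-1/3})\le\delta_k^2/8$ for all $k$. For $\theta=(t,v)$, let
$$
W(\theta)=\frac{t^2}2+\int_0^v\zeta^{-1}(u)\,du.
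$$
Put $\theta_D=(t_D,v_D)$ with $v_D=\zeta(-\bar s_2(D))$, so that $\nabla W(\theta_D)=-\bar s(D)$. For $D$ of level $k$, define the affine function
$$
A_D(\theta)=W(\theta_D)+\nabla W(\theta_D)^\top(\theta-\theta_D)+\frac{v-v_D}{\log n_k}+\frac{\delta_k^2}{8}.
$$
The loss is
$$
\ell_\theta(y)=s(y)^\top\theta+W_y(\theta),\qquad W_y=\max\Big\{W,\ \sup_{D\not\ni y}A_D\Big\}.
$$

If $D\ne D'$ and $j$ is the smaller of their levels, then
$$
(W-A_{D'})(\theta_D)\ge\frac{(t_D-t_{D'})^2}2-|v_D-v_{D'}|-\frac{\delta_j^2}8\ge\frac{\delta_j^2}{8}.\tag{8}
$$
The same calculation gives $A_D(0)<0$. The slopes of the $A_D$ are bounded by $2$, and for each $\epsilon>0$ only finitely many exceed $\epsilon$. It follows that $W_y$ is finite and convex, is Lipschitz near zero uniformly in $y$, and satisfies $W_y(\theta)=o(\|\theta\|)$. Also $L\ge W$, with equality at zero. So zero is the unique minimizer, and the loss is first-order regular.

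Suppose that the sample is $D\in\mathcal D_n$, with $n=n_k$. By (8) and $A_D(\theta_D)>W(\theta_D)$, there is a neighborhood of $\theta_D$ on which $W_y=W$ for all $y\in D$ and $W_y=A_D$ for all $y\notin D$. On it, $L_n(\theta)=W(\theta)+\bar s(D)^\top\theta$, so $\theta_D$ is the unique empirical minimizer. Moreover,
$$
\nabla L(\theta_D)=-\bar s(D)+\frac{\mathbb P(Y\notin D)}{\log n}\,(0,1)^\top.
$$
Its norm is at least $\{\log n\cdot\log_2(n+2)\}^{-1}-n^{-1/3}$, which exceeds $1/(2\log^2n)$ for large $n$. ∎

### A.4 Proof of Theorem 2

We first control the remainders at all scales simultaneously. With $e$ as in Appendix A.1, put $k_{t,v}=e(\theta^\star+tv)/t$ for $\|v\|=1$ and small $t>0$, and put $k_{0,v}=0$. These functions take values in $[0,2M]$. They are $2M$-Lipschitz in $v$, and continuous and nondecreasing in $t$. For $t\le t'$,
$$
\mathbb E(k_{t',v}-k_{t,v})^2\le\mathbb Ek_{t',v}^2-\mathbb Ek_{t,v}^2.
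$$
Take an $\epsilon$-net of directions $v$, and for each a partition of the range of $\mathbb Ek_{t,v}^2$ with mesh $\epsilon^2$. This shows that the $L^2$ bracketing numbers are polynomial in $1/\epsilon$. A class with a finite bracketing integral is Donsker [18, Theorem 19.5].

By (7) and asymptotic equicontinuity, the empirical process of $k_{t,v}$ is $o_P(1)$ uniformly over $v$ and $t\le\delta_n$, for every $\delta_n\to0$. The same holds for $\ell^f$ on both samples. Let $L^{\rm PP}$ be the PPI++ objective without the penalty. Since $Z_n=-S_n+o_P(1)$,
$$
\sqrt n\big\{(L^{\rm PP}-L)(\theta^\star+h)-(L^{\rm PP}-L)(\theta^\star)\big\}=-Z_n^\top h+o_P(1)\|h\|,\tag{9}
$$
uniformly over $\|h\|\le\delta_n$. Choose $\delta_n\to0$ so slowly that both estimators are within $\delta_n$ of $\theta^\star$ with probability tending to one.

Define $Q_n(u)=a_n\sqrt n\,(L+p_n)(\theta^\star+u/a_n)$ when $\theta^\star+u/a_n\in\Theta$, and $Q_n(u)=+\infty$ otherwise. Subtract a constant so that $\min Q_n=0$. Its conjugate satisfies
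$$
Q_n^*(0)=0,\qquad\partial Q_n^*(z)=a_n(T_n(z)-\theta^\star).
$$
For $\|z\|\le R$ and large $n$, this set is nonempty by the localization in Appendix A.1. By the hypothesis on $a_n$, the function $Q_n^*$ is then $C_R$-Lipschitz on that ball. Consequently $Q_n(u)\ge R\|u\|-C_RR$.

Let $\hat u=a_n(\hat\theta^{\rm PP}-\theta^\star)$ and $u_n=a_n(\hat\theta-\theta^\star)$. By Theorem 1, $u_n\in\partial Q_n^*(Z_n)$ with probability tending to one, so $u_n=O_P(1)$. Optimality of $\hat\theta^{\rm PP}$ and (9) give
$$
Q_n(\hat u)-Z_n^\top\hat u\le-Q_n^*(Z_n)+o_P(1)(\|\hat u\|+\|u_n\|).
$$
On $\{\|Z_n\|\le R-2\}$, the left side is at least $2\|\hat u\|-C_RR$. Hence $\hat u=O_P(1)$, and Fenchel's inequality yields
$$
Q_n^*(z)\ge Q_n^*(Z_n)+\hat u^\top(z-Z_n)-o_P(1)\quad\text{for all }z.
$$
Fix a unit vector $v$ and $t>0$. Apply this at $Z_n+tv$, and apply the subgradient inequality for $u_n$ at $Z_n-tv$. Adding gives
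$$
v^\top(\hat u-u_n)\le\frac{Q_n^*(Z_n+tv)+Q_n^*(Z_n-tv)-2Q_n^*(Z_n)}t+o_P(1).
$$
By Arzelà–Ascoli, every subsequence has a further subsequence on which $Q_n^*$ converges locally uniformly to a finite convex function. That function is almost surely differentiable at $Z\sim\mathcal N(0,V)$. The right side therefore tends to zero in probability as $n\to\infty$ and then $t\to0$. Taking $v$ to be each signed coordinate vector completes the proof. ∎

### A.5 Proof of Theorem 3

**(a)** By Theorem 1, $\hat\theta$ is within $o(1)$ in total variation of $T_n(Z)$, where $Z\sim\mathcal N(0,V_0/b)$. Likewise, $\hat\theta_m^{\rm cl}$ is within $o(1)$ of $T_n(Z')$, where $Z'\sim\mathcal N(0,(n/m)V_0)$. The total variation distance between these two Gaussian laws tends to zero.

Under a local alternative, apply Proposition 2 with the same functions as in Appendix A.1. Its conditions and the localization remain valid because $dP_n/dP\to1$ uniformly. Convergence of the pilot quantities is preserved by contiguity. Both approximations then hold with $T_n$ defined from the population loss under $P_n$, and the conclusion follows as before.

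**(b)** Here $\mathbb Es=0$. Choose $v$ with $b\,v^\top V(g^\star)v>\sigma^2:=v^\top V_0v$. Consider
$$
h=h_1(X,Y)+\frac r{1+r}h_2(X),\qquad \mathbb E[h_1\mid X]=0,\quad\mathbb Eh_2=0,
$$
and put $\mathcal I(h)=\mathbb Eh_1^2+\frac r{1+r}\mathbb Eh_2^2$. For $h_1=v^\top(s-\mu)$ and $h_2=v^\top\mu$, both $\mathcal I(h)$ and $\mathbb E[h\,v^\top s]$ equal $v^\top V(g^\star)v$. Thus
$$
\frac{b\,(\mathbb E[h\,v^\top s])^2}{\sigma^2}>\mathcal I(h).\tag{10}
$$
Truncate $h_1$ and recenter it given $X$, and truncate and recenter $h_2$. At a high enough truncation level, we obtain a bounded $h$ that still satisfies (10). Use it to define $P_n$.

Under $P$, the log-likelihood ratio of the $n$ labeled and $N$ unlabeled points converges in law to $\mathcal N(-\mathcal I(h)/2,\mathcal I(h))$. For $r>0$, this holds because $\mathbb Eh^2+r^{-1}\mathbb E(\mathbb E[h\mid X])^2=\mathcal I(h)$. For $r=0$, the law of $X$ is unchanged and $\mathbb Eh^2=\mathcal I(h)$. The total variation distance between the two laws of the data therefore tends to
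$$
2\Phi\big(\sqrt{\mathcal I(h)}/2\big)-1,
$$
where $\Phi$ is the standard normal distribution function. By data processing, this bounds the limiting distance between the two laws of any randomized estimator.

Now keep $L$ defined under $P$. Corollary 2 gives
$$
\sqrt m\,v^\top\nabla L(\hat\theta_m^{\rm cl})=-\frac1{\sqrt m}\sum_{i=1}^mv^\top s(X_i,Y_i)+o_P(1).
$$
This statistic converges to $\mathcal N(0,\sigma^2)$ under $P$. By Le Cam's third lemma [18, Example 6.7], it converges to $\mathcal N(-\sqrt b\,\mathbb E[h\,v^\top s],\sigma^2)$ under $P_n$. Thresholding midway between the means shows that the two laws of $\hat\theta_m^{\rm cl}$ are asymptotically at distance at least
$$
2\Phi\Big(\frac{\sqrt b\,|\mathbb E[h\,v^\top s]|}{2\sigma}\Big)-1.
$$
By (10), this is strictly larger than the previous bound. The triangle inequality rules out an estimator that matches $\hat\theta_m^{\rm cl}$ under both $P$ and $P_n$. ∎
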